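# Finite Markov Types for Partially Observable Stochastic Games: Existence Is Undecidable and Size Has No Computable Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov game of incomplete information (MGII), a player's latest signal and the public history summarize everything the player knows about the current state. We show that deciding whether finite memory can give a partially observable stochastic game this property is equivalent to the halting problem, already for two players who listen and then act once. When finite memory suffices, no computable function of the number of states bounds the number of signals needed. The lower bound holds for every model that preserves the optimal value of each common-payoff decision at each time, even if the Markov property may fail by a total variation distance below 1/2 at every history. The same games show that it is undecidable whether a player in a zero-sum game can play an exact equilibrium with a finite randomized controller.

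## Introduction

A player in a partially observable stochastic game (POSG) may have to remember every past observation. Mac Dermed, Isbell and Weiss (2011) proposed MGIIs to avoid this. In an MGII the latest of finitely many signals serves as a player's type, and they use this to rewrite the game as a fully observable one with one player per type. They prove that every POSG can be put in MGII form at polynomial cost if the Markov property on signals is dropped. They also suggest that the property can be restored by storing the past signals that still matter.

We determine how far this conversion can be pushed.

1. Whether finite memory can restore the Markov property is undecidable. For the games we define below, the question is complete for the recursively enumerable (r.e.) sets.
2. Among games where it can, the number of signals needed has no computable bound. Changing the hidden state, the public state and the signals does not help, as long as the values of common-payoff decisions are preserved.
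3. Giving up the Markov property does not help with exact equilibria. The existence of a finite equilibrium controller is also undecidable, and its size has no computable bound, even if it may randomize and consult a clock.

Our games are variants of the tiger problem. One player hears a random word. Depending on where the tiger is, the other hears either the same word or its image under a finite-state permutation. Reasoning about each other's beliefs iterates the permutation, and we prove that finitely many types suffice exactly when it has finite order. That question is undecidable by a theorem of Gillibert (2018), which we use as a black box.

The results concern exact equilibria and worst-case errors in beliefs. They do not restrict approximation in expected payoff.

## Background: Games, Types and Machines

We first describe the games and the Markov property. We then say what counts as a conversion and recall the theorem on machines that we need.

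### Listening Games

A *source* consists of:

- a finite Markov chain $s^1,s^2,\dots$ on a state set $S$;
- a public observation $c(s)$ for each state;
- private signals $o_1(s)$ and $o_2(s)$ for each state.

A *history* of player $i$ is a sequence $(c(s^u),o_i(s^u))_{u\le t}$ of positive probability. Sources given as input to an algorithm have rational probabilities.

A *listening game* adds finite action sets and a reward function $R(s,a_1,a_2)\in\mathbb R^2$. After each observation a public bell rings with probability 1/2, independently of everything else. Until then the players can only listen and earn nothing. At the bell they act simultaneously, receive $R(s^t,a_1,a_2)$, and the game ends. This is a POSG. Its discount factor $\gamma\in(0,1)$ plays no role below, and it does not matter whether actions are observed.

### Types and Beliefs

Let $\mu(h)\in\Delta(S)$ be the posterior on the current state after history $h$. Call two histories of one player *alike* if they have the same length, the same public part and the same last private signal.

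**Definition 1.** A source is *$\varepsilon$-Markov* if $\mu(h)$ and $\mu(h')$ are within total variation distance $\varepsilon$ whenever $h$ and $h'$ are alike. It is *Markov* if this holds with $\varepsilon=0$.

Following Mac Dermed, Isbell and Weiss, regard the state as the signal of a passive third player. The definition then says that, given the public history and a player's newest signal, that player's earlier signals reveal nothing about the others' current signals. They impose a one-step condition in order to reach this conclusion, and their conversion rests on it. We take the conclusion as the definition. Any further passive players can be absorbed into the state.

Closely related conditions appear in the sufficient private information of Tavafoghi, Ouyang and Teneketzis (2018) and the mutually sufficient information of Tang, Subramanian and Teneketzis (2024). Both papers identify such summaries in particular models. Zettlemoyer, Milch and Kaelbling (2009) give a filter for infinitely nested beliefs whose representation may grow with time. Liu, Szepesvári and Jin (2022) prove an exponential lower bound for a different conversion, into extensive form.

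For a single observer, it is decidable whether finitely many posteriors are reachable. One computes the linear hull of the unnormalized posteriors (Bell and Smertnig 2023) and checks that it is a union of lines. We know of no earlier undecidability result or non-computable size bound for the type spaces generated by a finite game. The undecidability of planning (Madani, Hanks and Condon 2003) concerns values, whereas our games have value zero and an explicit equilibrium.

### Repairs and Equivalent Models

We use a strict notion of conversion for upper bounds and a permissive one for lower bounds.

**Definition 2.** In a *repair* of a source, each player runs a finite deterministic automaton on their own observations. Its state is appended to that player's signal and to the state of the chain.

A repair changes nobody's information. Storing the last few signals is a special case.

**Definition 3.** A *model* of a source is any source together with a map from its states to $S$. It is *equivalent* if, for every time $t$ and every common reward $R(s,a_1,a_2)$ on finite action sets, the maximum of
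$$\mathbb E\,R\big(s^t,f_1(h_1^t),f_2(h_2^t)\big)$$
over policies $f_1,f_2$ is the same in the model as in the source.

Here $h_i^t$ is player $i$'s history, and in the model $s^t$ denotes the image of the current state. Comparing information structures through common-payoff games follows Lehrer, Rosenberg and Shmaya (2010). Every repair is an equivalent model, but an equivalent model need not reproduce the original observations.

**Lemma 1.** *It is decidable whether a source is Markov. Hence the sources with a Markov repair form an r.e. set.*

*Proof.* We use the linear-algebra method of Tzeng (1992). For a sequence $h$ of $t$ observations of player $i$, let $\alpha_h(s)=\Pr[h,\ s^t=s]$. Consider pairs $h,h'$ of equal length and equal public part. The Markov property for player $i$ says that
$$\alpha_h(s)\,\alpha_{h'}(s')=\alpha_h(s')\,\alpha_{h'}(s)$$
for all such pairs and all $s,s'$ with $o_i(s)=o_i(s')$. Indeed, if the last signals differ then both sides vanish, and otherwise the equations say that the two vectors are proportional.

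These equations are linear in $\alpha_h\otimes\alpha_{h'}$. Extending a pair by one step applies one of finitely many fixed linear maps to this tensor. So the span of the tensors of length at most $t$ stops growing by $t=|S|^2$, and we can test the equations on a basis. For the second claim, enumerate all repairs and test each one. ∎

### Mealy Machines

An *invertible Mealy machine* $M$ consists of:

- states $Q=\{0,\dots,m-1\}$ and a start state $q_0$;
- a finite alphabet $\Sigma$;
- a transition function $\delta:Q\times\Sigma\to Q$;
- a permutation $\rho_q$ of $\Sigma$ for each $q\in Q$.

For a word $w$, let $q(w)$ be the state reached after reading $w$, and let $\pi(w)$ be the output. The empty word has state $q_0$ and empty output, and
$$q(w\sigma)=\delta(q(w),\sigma),\qquad \pi(w\sigma)=\pi(w)\,\rho_{q(w)}(\sigma).$$
Thus $\pi$ permutes each $\Sigma^t$. It has *finite order* if $\pi^N$ is the identity on all words for some $N\ge1$.

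**Order Theorem** (Gillibert 2018; see also Bartholdi and Mitrofanov 2020). *From a Turing machine and an input one can compute an invertible Mealy machine whose permutation has finite order if and only if the Turing machine halts.*

Those papers give the permutation as a product of such permutations. Running the factors in series gives a single machine.

We assume throughout that $\Sigma$ contains a neutral letter $\#$, with $\delta(q,\#)=q$ and $\rho_q(\#)=\#$ for all $q$. Adding such a letter does not change the order.

The *trace* of $w$ is the periodic sequence $(q(\pi^kw))_{k\in\mathbb Z}$. Let $\ell(w)$ be its least period, and put
$$\kappa=\sup_w\ell(w).$$

**Lemma 2.** *The permutation $\pi$ has finite order if and only if $\kappa<\infty$.*

*Proof.* If $\pi^N$ is the identity, then $\kappa\le N$. For the converse, induction on $k$ gives
$$\pi^k(w\sigma)=\pi^k(w)\ \big(\rho_{q(\pi^{k-1}w)}\circ\cdots\circ\rho_{q(w)}\big)(\sigma).\tag{1}$$
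If $\kappa$ is finite, every trace has period $\kappa!$. For $k=\kappa!\,|\Sigma|!$, the composition in (1) is then the $|\Sigma|!$-th power of a permutation of $\Sigma$, which is the identity. So $\pi^k(w\sigma)=\pi^k(w)\sigma$ for all $w$ and $\sigma$. By induction on length, $\pi^k$ is the identity. ∎

## Tiger Games

Given $M$, define the source $\mathcal T(M)$ as follows.

- A tiger is placed once behind a uniformly random door $b\in\{0,1\}$.
- At each step an independent uniform letter is appended to a word $x$. Put $y=\pi^b(x)$.
- Player 1 observes the last letter of $x$ and the machine state $q=q(x)$.
- Player 2 observes the last letter of $y$.
- The state consists of $b$ and the two signals. The public observation is constant.

This is a Markov chain with $n=2m|\Sigma|^2$ states. Player 1's history amounts to $x$, and player 2's amounts to $y$. Since $\pi$ permutes $\Sigma^t$, each word is uniform and independent of $b$. Therefore:

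- given $x$, the pair $(b,y)$ is $(0,x)$ or $(1,\pi x)$, each with probability 1/2;
- given $y$, the pair $(b,x)$ is $(0,y)$ or $(1,\pi^{-1}y)$, each with probability 1/2.

The orbit of $x$ under $\pi$ is thus common knowledge. Chains of mutual uncertainty like this one are familiar from Rubinstein (1989), and Berwanger and van den Bogaard (2018) use them to make a game iterate a transducer.

The *tiger game* of $M$ is the following zero-sum listening game on $\mathcal T(M)$. Let $\beta=m+1$. Player 1 chooses $a_1\in\{0,1\}$ and player 2 chooses $a_2\in\{-1,1\}$. Player 1 pays player 2
$$a_2(\beta a_1-q)\quad\text{if }b=0,\qquad\qquad -a_2a_1\quad\text{if }b=1.$$

### Example: Counting Tiger

Let $M$ add one to a binary number, least significant digit first. State 1 means that a carry is pending and state 0 means that none is. On words of length $t$ without $\#$, the map $\pi$ adds one modulo $2^t$, so player 2 hears either player 1's number or the next one. Only the number $2^t-1$ leaves a carry, so all these words have $\ell(w)=2^t$.

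The example also shows how fast nested beliefs can deepen. A level-zero belief is a posterior on the state. A level-$(k+1)$ belief is a joint posterior on the state and the other player's level-$k$ belief. For a nonempty word, write
$$\lambda(w)=(q(w),\ \text{last letter of }w).$$
By induction, in any tiger game the level-$k$ belief at $w$ is determined by the values $\lambda(\pi^jw)$ with $|j|\le k+1$.

Here $\lambda$ is constant on the numbers below $2^{t-1}$. For $t\ge3$, the numbers $2^{t-2}-1$ and $2^{t-2}$ therefore give the same beliefs through level $2^{t-2}-2$. Yet Lemma 5 below shows that player 1 must treat them differently in every equilibrium. The depth that matters can grow exponentially with time, rather than by one level per transition.

## Converting a POSG into an MGII

We first construct repairs, and then show that any conversion must record the whole trace.

**Lemma 3.** *If $\pi^N$ is the identity, then $\mathcal T(M)$ has a Markov repair with at most $(m|\Sigma|)^N$ signals per player. For every $M$, it has a $\tfrac12$-Markov repair with at most $m|\Sigma|$ signals per player.*

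*Proof.* Let a player who has heard $w$ store
$$\theta(w)=\big(\lambda(\pi^kw)\big)_{0\le k<N}.$$
By (1), $\theta(w\sigma)$ is determined by $\theta(w)$ and $\sigma$, so this is a repair. Its state is $(b,\theta(x),\theta(y))$. Both $\theta(\pi w)$ and $\theta(\pi^{-1}w)$ are cyclic shifts of $\theta(w)$. Hence each posterior puts probability 1/2 on each of two states determined by the player's current signal.

For the second claim, store only $\lambda(w)$. Any two histories with the same signal $\lambda$ put probability 1/2 on the state $(0,\lambda,\lambda)$, so their posteriors are within distance 1/2. ∎

In a model of $\mathcal T(M)$, the variables $b$ and $q$ are read from the image of the current state.

**Lemma 4.** *Take an $\varepsilon$-Markov model of $\mathcal T(M)$ and a time $t$. Suppose that:*

*(a) every history of length $t$, of either player, gives each value of $b$ probability greater than $\varepsilon$;*

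*(b) there are maps $X$ and $Y$, from the length-$t$ histories of players 1 and 2 respectively to $\Sigma^t$, such that $Y=\pi^bX$ and $q(X)=q$ with probability one.*

*Then each player has at least $\ell(w)$ private signals, for every $w$ in the range of $X$.*

*Proof.* Fix a public history under which $X=w$ has positive probability, and consider only histories with this public part.

Let $h,h'$ be alike, and let $j\in\{0,1\}$. Some state $z$ with $b=j$ has positive probability under both $\mu(h)$ and $\mu(h')$. Otherwise the states with $b=j$ in the support of $\mu(h)$ would have probability greater than $\varepsilon$ under $\mu(h)$ and zero under $\mu(h')$.

Choose paths of positive probability that end in $z$ and generate $h$ and $h'$. Let $g,g'$ be the other player's histories on these paths. They are alike, since $z$ determines their last signal. Call them *$j$-neighbors* of $h,h'$.

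We prove two statements for all $k\ge0$:

- $A_k$: alike histories of player 1 have the same value of $q(\pi^kX)$.
- $B_k$: alike histories of player 2 have the same value of $q(\pi^kY)$.

Statement $A_0$ holds because, by (b), both values equal the value of $q$ at $z$.

Assume $A_k$, and let $h,h'$ be alike histories of player 2. Their 0-neighbors satisfy $X(g)=Y(h)$ and $X(g')=Y(h')$. Applying $A_k$ to $g,g'$ gives $B_k$.

Assume $B_k$, and let $h,h'$ be alike histories of player 1. Their 1-neighbors satisfy $Y(g)=\pi X(h)$ and $Y(g')=\pi X(h')$. Applying $B_k$ to $g,g'$ gives $A_{k+1}$.

Traces are periodic, so a player's current signal determines the whole trace of that player's word.

Now take neighbors with $h=h'$. If $X$ takes a value $u$, then $Y$ takes the value $\pi u$. If $Y$ takes a value $u$, then so does $X$. Both maps therefore take every value in the orbit of $w$. That orbit has $\ell(w)$ distinct traces, and each requires its own signal. ∎

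Say that a model *reproduces* a source if the image of its state sequence has the law of the source, and each player can compute their original observations from their history in the model. Such a model may supply any additional public or private information.

**Theorem 1.** *Each player has at least $\kappa$ private signals in:*

*(i) every equivalent $\varepsilon$-Markov model of $\mathcal T(M)$ with $\varepsilon<1/2$;*

*(ii) every Markov model that reproduces $\mathcal T(M)$ and in which neither player is ever certain of $b$.*

*Consequently, if $\pi$ has infinite order then no such model exists. If $\pi$ has finite order, then $\mathcal T(M)$ has a Markov repair.*

*Proof.* For (ii), apply Lemma 4 with $\varepsilon=0$, $X=x$ and $Y=y$.

For (i), fix $t$ and $w\in\Sigma^t$. First consider the common-payoff game in which one player guesses $b$ and the reward is 1 for a correct guess. Its value in $\mathcal T(M)$ is 1/2. In the model its value is the expectation of the larger of the two posterior probabilities. So every history in the model gives each door probability exactly 1/2, and (a) holds.

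Next let $L$ be the reciprocal of the smallest positive probability of a length-$t$ path in the model. Consider the game in which the players name words $X,Y\in\Sigma^t$. The common reward is $-L$ unless $Y=\pi^bX$ and $q(X)=q$. When these conditions hold, the reward is 1 if $X=w$ and 0 otherwise.

In $\mathcal T(M)$, naming $x$ and $y$ earns $|\Sigma|^{-t}>0$. Hence some pair of policies earns a positive amount in the model. If it incurred the penalty on any path of positive probability, it would earn at most $1-1=0$. So it satisfies (b), and it names $w$ with positive probability. Lemma 4 gives at least $\ell(w)$ signals. Now take the supremum over $w$.

The last two claims follow from Lemmas 2 and 3. ∎

The bound holds however many public and hidden states the model has. By Lemma 3, the threshold 1/2 in (i) is sharp for these sources.

## Solving a Tiger Game without the Markov Property

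Theorem 1 concerns conversions that preserve information or serve many reward functions. One might hope that less memory suffices to play a single game in equilibrium. We show that it does not suffice for the tiger game.

By an *equilibrium* we mean an agent-normal-form correlated equilibrium of the stage game at each time $t$. This is a distribution over recommended actions for each $(b,x,y)$ with two properties:

- Given a player's own word, their recommendation is independent of $b$ and of the other word.
- No player gains by departing from a recommendation.

Nash equilibria and equilibria using a shared random variable are included.

**Lemma 5.** *The tiger game has a Nash equilibrium. In every equilibrium, player 1 chooses $a_1=1$ after $x$ with probability*
$$p(x)=\sum_{k\ge0}q(\pi^{-k}x)\,\beta^{-k-1}.\tag{2}$$
*This function takes exactly $\ell(x)$ values on the orbit of $x$.*

*Proof.* For a function $f$ on $\Sigma^t$, put
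$$r_f(y)=\beta f(y)-q(y)-f(\pi^{-1}y).$$
Suppose the two actions are independent given $(b,x,y)$, with means $f(x)$ and $g(y)$. The expected payment is then $\tfrac12\mathbb E[g(y)\,r_f(y)]$.

From (2) we have $r_p=0$ and $0\le p\le 1-1/m$. So $p$ and the uniform choice of $a_2$ form a Nash equilibrium.

Now take any equilibrium, and let $f$ be player 1's marginal. Player 1 could ignore the recommendations and play $p$, so the expected payment is at most zero. Player 2 could ignore them and play the sign of $r_f(y)$, so the expected payment is at least $\tfrac12\mathbb E|r_f(y)|$. Hence $r_f=0$, which gives
$$\beta\,(f-p)(y)=(f-p)(\pi^{-1}y)\quad\text{for all }y.$$
Taking the maximum absolute value on both sides shows that $f=p$.

Finally, (2) is a base-$\beta$ expansion that never uses the digit $\beta-1$. Thus $p(x)$ and the trace of $x$ determine each other. ∎

Any deterministic summary of player 1's history therefore needs at least $\kappa$ values, even if the time and the orbit are supplied for free. Randomized memory requires a separate argument, since finitely many memory states can produce infinitely many action probabilities.

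A *$K$-state controller* has $K$ memory states. At each step it redraws its memory from a distribution that depends on the time, the old memory and the new signal. At the bell it draws an action from a distribution that depends on the time and the memory. Its probabilities may be arbitrary real numbers.

Let $H$ be the infinite matrix with entries $H_{u,v}=p(uv)$, indexed by all words.

**Lemma 6.** *If a $K$-state controller plays $p$, then $\operatorname{rank}H\le Km$.*

*Proof.* Let $u,v\in\Sigma^t$. The distribution of the memory after $u$ depends only on $u$. Player 1's remaining signals depend only on $v$ and $q(u)$. So, for some function $F$,
$$p(uv)=\sum_{j=1}^{K}\sum_{q\in Q}\Pr[\text{memory}=j\mid u]\ \mathbf 1[q(u)=q]\ F(j,q,v).$$
The submatrix indexed by $\Sigma^t\times\Sigma^t$ thus has rank at most $Km$. Inserting $\#$ into a word changes neither its trace nor $p$. By padding all words to a common length, we get the same bound for every finite submatrix of $H$. ∎

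The next proof uses the fact that a Cantor set defined by a missing digit contains only finitely many rationals whose denominators are built from a fixed finite set of primes not dividing the base. This fact is known (Wall 1990; Schleischitz 2021), and we include the short argument.

**Lemma 7.** *If $H$ has finite rank, then $\kappa<\infty$.*

*Proof.* The values of $p$ are rational, because the expansion (2) is periodic. By the theorem of Carlyle and Paz (1971) and Fliess (1974), a rational-valued function on words with such a matrix of finite rank has the form
$$p(\sigma_1\cdots\sigma_t)=\alpha\,E_{\sigma_1}\cdots E_{\sigma_t}\,\eta,$$
where $\alpha,\eta$ are rational vectors and the $E_\sigma$ are rational matrices. Let $D$ be a common denominator of their entries. Let $\mathcal P$ be the set of primes that divide $D$ but not $\beta$. Choose $e\ge1$ so that $C=\beta^e-1$ is divisible by $r^2$ for every $r\in\mathcal P$.

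Fix a word $w$ and write $p(w)=a/d$ in lowest terms. The matrix formula shows that $d$ divides a power of $D$. Periodicity shows that $d$ divides $\beta^{\ell(w)}-1$. So every prime factor of $d$ lies in $\mathcal P$. Put $d_0=\gcd(d,C)$.

Write $\nu_r$ for the exponent of the prime $r$. For $r\in\mathcal P$ and $j\ge1$, the lifting-the-exponent identity gives
$$\nu_r(\beta^{ej}-1)=\nu_r(C)+\nu_r(j).$$
It also applies to $r=2$, because then $4\mid C$. Hence $d$ divides $\beta^{ej}-1$ exactly when $d/d_0$ divides $j$. So $\beta^e$ has order $d/d_0$ modulo $d$.

All powers of $\beta^e$ are congruent to 1 modulo $d_0$, and there are exactly $d/d_0$ such residues modulo $d$. The powers therefore run through all of them. Since $a$ is coprime to $d$, the fractional parts of $\beta^{ej}a/d$ are equally spaced around the unit circle, with spacing $d_0/d$.

By (2), these fractional parts are the numbers $p(\pi^{-ej}w)$. None lies in the open interval $(1-1/m,\,1)$. So $d_0/d\ge1/m$, which gives $d\le mC$.

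This bound does not depend on $w$. Thus $p$ takes finitely many values, and Lemma 5 gives $\kappa<\infty$. ∎

**Theorem 2.** *The tiger game has an equilibrium in which player 1 uses a finite controller if and only if $\pi$ has finite order.*

*Proof.* If the order is finite, the memory $\theta(x)$ of Lemma 3 determines $p(x)$. Conversely, an equilibrium controller plays $p$ by Lemma 5. Lemmas 6, 7 and 2 then give finite order. ∎

## Undecidability and the Size of the Conversion

**Theorem 3.** *Fix $0\le\varepsilon<1/2$.*

*(i) The set of sources that have a Markov repair is r.e.-complete.*

*(ii) Given a tiger game, it is undecidable whether its source has an equivalent $\varepsilon$-Markov model. It is also undecidable whether the game has an equilibrium in which player 1 uses a finite controller.*

*(iii) For every computable function $f$, some tiger game with $n$ source states has all of the following properties:*

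- *its source has a Markov repair;*
- *every equivalent $\varepsilon$-Markov model has more than $f(n)$ signals for each player;*
- *every equilibrium controller for player 1 has more than $f(n)$ states.*

*Proof.* By Theorems 1 and 2, each property in (i) and (ii) holds for the tiger game of $M$ exactly when $\pi$ has finite order. The Order Theorem reduces the halting problem to this question. Lemma 1 supplies the upper bound in (i).

For (iii), it suffices by Theorem 1 and Lemmas 5 and 6 to find a machine of finite order with
$$\kappa>f(n)\quad\text{and}\quad\operatorname{rank}H>m\,f(n).$$
Suppose there is none. Given $M$, run two searches in parallel.

The first looks for $N$ such that $\pi^N$ is the identity. This can be tested for each $N$, since $\pi^N$ is computed by a Mealy machine with $m^N$ states.

The second looks for a word with $\ell(w)>f(n)$ together with a finite submatrix of $H$ of rank greater than $mf(n)$. Both $\ell$ and $p$ can be computed exactly.

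If the order is finite, only the first search succeeds, by assumption. If it is infinite, only the second succeeds, by Lemmas 2 and 7. This decides whether the order is finite, contradicting the Order Theorem. ∎

Part (i) does not depend on having a passive third player. Draw two independent fair bits at the start, show one to each player at every step, and let $b$ be their sum modulo 2. The two signals now determine the state. The repair of Lemma 3 still works with the bits appended, and Theorem 1(ii) applies to every Markov repair. So the problem remains r.e.-complete for two-player games that satisfy every requirement of an MGII except the Markov property.

## Conclusion

Without the Markov property, a POSG can be put in MGII form at polynomial cost. With it, the existence of a finite conversion is undecidable, and the number of types in the smallest conversion has no computable bound. For listening games, searching through repairs finds one whenever it exists, but no algorithm can tell when to stop. The same obstruction applies to finite controllers for exact equilibria.

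Approximation in payoff behaves differently. Keeping the first $k$ terms of (2) gives a controller with $m^k$ states that loses less than $\beta^{1-k}$. We leave open whether a non-computable lower bound survives when the error in Definition 1 is averaged over histories at each time.
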